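# The exact price of unknown loadings for generalized least squares in a semiparametric latent factor model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semiparametric latent factor regression, a subject's covariates often serve both as regressors and as arguments of the loading functions. We ask how closely any estimator can then approach the oracle generalized least squares (GLS) estimator. For the Gaussian model with $n$ subjects, $T$ time points and loadings in an arbitrary ellipsoid, we find the minimax inflation of the oracle variance, with its exact constant as $n,T\to\infty$. If a sieve of dimension $J$ has squared approximation error of order $J^{-\kappa}$, the oracle can be matched uniformly if and only if $n=o(T^\kappa)$. Beyond this threshold the inflation has order $(n/T^\kappa)^{1/(2\kappa+1)}$, whereas plug-in GLS pays at least order $(n/T^\kappa)^{1/(\kappa+1)}$ for every choice of sieve dimension. The optimal estimator uses a filter that interpolates between Pinsker's weights for estimation and Ermakov's weights for signal detection. A data-driven version attains the same constant and gives uniformly valid confidence intervals when $\ln n=o(T)$.

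*AMS 2020 subject classifications:* primary 62H25; secondary 62C20, 62G20.

*Keywords:* Efficient estimation; Latent factor model; Pinsker filter; Sharp minimax constant; Weak identification.

## 1. Introduction

Measurements on many subjects over time tend to move together, to an extent that depends on the subjects' characteristics. Factor models with covariate-driven loadings describe this phenomenon [8,10]. Zhang, Zhou and Wang [20] added a regression component,
$$y_{it}=z_{it}^\top\beta+g(x_i)^\top f_t+u_{it},\qquad i\in\{1,\dots,n\},\ t\in\{1,\dots,T\},\tag{1}$$
where $f_t$ is a latent $K$-vector and $g$ is smooth and unknown. They proposed a two-stage projection-based estimator (TOPE), which plugs estimated loadings into GLS on the time averages. Their efficiency result compares TOPE with the oracle GLS estimator that knows $g$, and it places no restriction on the relative growth of $n$ and $T$.

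That result assumes that the loadings are asymptotically orthogonal to the averaged regressors [20, Condition 6(ii)]. In the air quality study of the same paper, however, the shares of coal, natural gas and petroleum are both time-invariant regressors and arguments of $g$. Nothing then makes the loadings orthogonal to the regressors, and they may even be nearly linear in them. In that case the oracle separates $\beta$ from the average factor by using the small nonlinear part of $g$. How much of the oracle's precision survives when this part must be estimated?

We answer this question in the Gaussian version of (1) with time-invariant regressors. Theorem 1 gives the exact asymptotic minimax efficiency for any fixed numbers of factors and regressors, uniformly over all ellipsoids of loadings. Theorem 2 evaluates it and locates a phase transition at $n\asymp T^\kappa$. Theorem 3 shows that plug-in GLS has the wrong order beyond the transition. Theorem 4 provides adaptation and inference.

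Earlier efficiency theory for panels with factor errors includes [3,4,5], and Bai and Li [5] allow time-invariant regressors. The closest minimax results are those of Zhu [21] and the related robust procedures of Armstrong et al. [2]. They concern weak factors, with regressors that vary outside the factor structure. Here all factors are strong, and the difficulty is the position of the loadings relative to the regressors. When the only regressor is an intercept, the GLS weights form the minimum variance portfolio. Goldberg et al. [13] showed that plug-in principal components fail for that problem and corrected them, keeping the angle between the loading and the intercept bounded away from zero. Our least favorable loadings have a vanishing angle. This resembles the weak-beta problem of Anatolyev and Mikusheva [1] and the problem of many weak instruments [15], where conditions for consistency and valid inference are known. To our knowledge, neither the threshold nor the exact efficiency obtained here has appeared before.

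Several tools are borrowed. The saddle point between linear filters and Gaussian priors follows Pinsker [16], and the lower bound adapts the van Trees inequality [12]. The correction of a Gram matrix for measurement error is classical [11], as is the use of geometric blocks for adaptation [7].

Section 2 introduces the model and the estimator. Section 3 gives the minimax theory, Section 4 treats adaptation and inference, and Section 5 discusses the scope of the results. All proofs are in Section 6.

## 2. Methodology

### 2.1. A latent factor model with shared covariates

Condition on the covariates and write (1) as
$$y_t=Z\beta+Gf_t+u_t,\tag{2}$$
where $Z$ is $n\times p$ of full rank and $G$ is $n\times K$. After reparametrizing $\beta$, we may assume $Z^\top Z=I_p$.

**Condition 1.** The vectors $f_t\sim N(0,I_K)$ and $u_t\sim N(0,I_n)$, $t\le T$, are mutually independent, and $K$ is known.

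Let $\Psi$ be an $n\times m$ matrix of basis functions evaluated at the covariates, where $1\le m\le n-p$ and the columns of $(Z,\Psi)$ are orthonormal. Let $\Lambda=\mathrm{diag}(\nu_1,\dots,\nu_m)$, where $0\le\nu_1\le\dots\le\nu_m$ measure the roughness of the basis functions. For $0<c_0<c_1$ and $L>0$, define
$$\mathcal G_0=\{G=ZA+\Psi B:\ c_0nI\preceq G^\top G\preceq c_1nI\},\qquad \mathcal G=\{G\in\mathcal G_0:\ B^\top\Lambda B\preceq nLI\}.$$

**Condition 2.** The class $\mathcal G$ is nonempty and contains $G$.

Thus the factors are pervasive, and every unit linear combination of the loading functions has roughness at most $L$. Taking $\Lambda=0$ gives a sieve space, and taking also $m=n-p$ gives unrestricted loadings.

Let $\bar y=T^{-1}\sum_ty_t$. By block inversion of $I+GG^\top$, the oracle GLS estimator and its variance are
$$\widetilde\beta=Z^\top\bar y-A(I+B^\top B)^{-1}B^\top\Psi^\top\bar y,\qquad s_0^2(c):=T\operatorname{Var}(c^\top\widetilde\beta)=|c|^2+c^\top A(I+B^\top B)^{-1}A^\top c.\tag{3}$$
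For known $G$, the estimator $c^\top\widetilde\beta$ is minimax for $c^\top\beta$. We measure the cost of not knowing $G$ by
$$\mathcal R(\widehat\beta)=\sup_{\beta\in\mathbb R^p,\ G\in\mathcal G,\ c\ne0}\frac{T\,\mathrm E\{c^\top(\widehat\beta-\beta)\}^2}{s_0^2(c)},\qquad \mathcal R^*=\inf_{\widehat\beta}\mathcal R(\widehat\beta)\ge1.$$
The infimum is over all estimators based on the full panel.

### 2.2. Two-stage filtered estimation

#### 2.2.1. First stage: estimation of the loadings

Put $r=T-1$. Let $Y_c$ be $(y_1,\dots,y_T)$ multiplied on the right by a $T\times r$ matrix whose columns are orthonormal and orthogonal to $(1,\dots,1)^\top$. Then
$$Y_c=GF^\top+U,$$
where $F$ and $U$ are independent standard Gaussian matrices, independent of $\bar y$. Let $\widehat V$ contain the $K$ leading right singular vectors of $Y_c$, and set
$$\widehat G=Y_c\widehat V/\sqrt r,\qquad \widehat A=Z^\top\widehat G,\qquad \widehat B=\Psi^\top\widehat G.$$

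#### 2.2.2. Second stage: filtered GLS

A *filter* is a matrix $H=\mathrm{diag}(h_1,\dots,h_m)$ with $0\le h_j\le1$ and $\operatorname{tr}H^2\le r$. For a symmetric matrix $Q$, let $Q_+$ be obtained by replacing its negative eigenvalues with zero.

**Algorithm 1** (Filtered GLS).

*Input:* the data, $K$, $\Psi$ and a filter $H$.

1. Compute $\widehat A$ and $\widehat B$.
2. Compute $\widehat Q=\widehat B^\top H\widehat B-r^{-1}\operatorname{tr}(H)I$ and $\widehat M=I+\widehat Q_+$.
3. For a contrast $c$, put $v=\widehat M^{-1}\widehat A^\top c$ and compute
$$\widehat\beta_H=Z^\top\bar y-\widehat A\widehat M^{-1}\widehat B^\top H\Psi^\top\bar y,\qquad \widehat s_H^{\,2}(c)=|c|^2+|v|^2+|H\widehat Bv|^2.$$

*Output:* $\widehat\beta_H$ and the standard error $\widehat s_H(c)/\sqrt T$.

The filter downweights rows of $\widehat B$ that are mostly noise. The trace term removes the attenuation caused by the noise that remains. Since $Y_c$ is independent of $\bar y$, the estimator is exactly unbiased and is Gaussian given $Y_c$.

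## 3. Theoretical properties of filtered GLS

### 3.1. Preliminaries

For $\varepsilon\in[0,1]$ and $\mu\ge0$, define
$$h_j(\varepsilon,\mu)=1-\sqrt{1-\varepsilon(1-\mu\nu_j)_+},\qquad \Gamma(\varepsilon,\mu)=\varepsilon(1+\mu nL)+\frac1r\sum_{j=1}^mh_j(\varepsilon,\mu)^2.\tag{4}$$
By Lemma 1 below, there is a unique $\varepsilon_*\in(0,1)$ with
$$\min_{\mu\ge0}\Gamma(\varepsilon_*,\mu)=1.$$
Let $\mu_*$ be a minimizer, and let $H_*$ be the filter with entries $h_j(\varepsilon_*,\mu_*)$.

The next condition is needed only to evaluate $\varepsilon_*$ and to study plug-in GLS.

**Condition 3.** The numbers $\kappa>1$, $a>0$ and $L>0$ are fixed. As $n\to\infty$, $m/n^{1/\kappa}\to\infty$, and $\nu_j/(aj)^\kappa\to1$ along every sequence $j\to\infty$ with $j=O(n^{1/\kappa})$.

This is the usual eigenvalue behavior of a Sobolev class of order $\kappa/2$; see [17] for spline bases. The exponent $\kappa$ plays the same role as in [20, Condition 5].

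### 3.2. Statistical guarantees

**Theorem 1.** *Under Conditions 1 and 2, there are constants $T_0$ and $C$, depending only on $(p,K,c_0,c_1)$, such that for all $T\ge T_0$ and all $n$,*
$$1-C(T^{-1/5}+n^{-1})\ \le\ \varepsilon_*\mathcal R^*\ \le\ \varepsilon_*\mathcal R(\widehat\beta_{H_*})\ \le\ 1+C(T^{-1/2}+n^{-1/2}).$$
*The lower bound also holds when the supremum over $c$ is replaced by any fixed $c\ne0$.*

Hence $\varepsilon_*$ is the asymptotic minimax efficiency. The errors are relative and do not depend on $m$, $\Lambda$ or $L$, so the constant remains exact when $\varepsilon_*\to0$.

**Theorem 2.**

*(i) Let $\rho=\min_{0\le J\le m}\{\sqrt{J/r}+nL/\nu_{J+1}\}$, with $\nu_{m+1}=\infty$. Then $1/\varepsilon_*\asymp1+\rho$, and $\varepsilon_*\to1$ if and only if $\rho\to0$.*

*(ii) If $\Lambda=0$ and $\gamma=m/r$, then*
$$\frac1{\varepsilon_*}=1+\frac{\gamma}{1+2\sqrt\gamma}.$$

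*(iii) Under Condition 3, put $\tau=nL/(ar)^\kappa$, and let $\varepsilon_\kappa(\tau)$ be the unique solution in $(0,1)$ of*
$$\tau=\frac{\kappa^\kappa}{(\kappa+1)^{\kappa+1}}\,\frac{(1-\varepsilon)^{\kappa+1}}{\varepsilon\,\mathcal I_\kappa(\varepsilon)^\kappa},\qquad \mathcal I_\kappa(\varepsilon)=\int_0^1\Big\{1-\sqrt{1-\varepsilon(1-x^\kappa)}\Big\}^2dx.\tag{5}$$
*Then $\varepsilon_*/\varepsilon_\kappa(\tau)\to1$ as $n\to\infty$, for any sequence $T\ge2$.*

Under Conditions 1–3, as $n,T\to\infty$, the two theorems give
$$\mathcal R^*\to1\quad\Longleftrightarrow\quad n=o(T^\kappa).$$
If $\tau$ has a finite positive limit, the efficiency converges to the corresponding solution of (5). If $\tau\to\infty$, the expansion $\mathcal I_\kappa(\varepsilon)\sim\varepsilon^2\kappa^2/\{2(\kappa+1)(2\kappa+1)\}$ at zero gives
$$\mathcal R^*\sim\Big\{(\kappa+1)\Big(\frac{\kappa}{4\kappa+2}\Big)^{\kappa}\tau\Big\}^{1/(2\kappa+1)}.$$
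For each sufficiently large fixed $T$, we have $\mathcal R^*\asymp n^{1/(2\kappa+1)}$. By part (ii), a sieve with about as many basis functions as time points costs a factor $4/3$, and unrestricted loadings permit oracle efficiency exactly when $n=o(T)$.

**Remark 1.** At $\varepsilon=1$, the weights in (4) equal $(1-\sqrt{\mu\nu_j})_+$, which is Pinsker's filter [16]. As $\varepsilon\to0$, they become proportional to $(1-\mu\nu_j)_+$, the weights of Ermakov's minimax test [9]. The minimax efficiency is itself the parameter that interpolates between them. Similarly, $\rho$ has the form of a squared separation radius for testing on an ellipsoid [6].

We next consider the plug-in principle behind TOPE. Let $\Psi_J$ and $\widehat B_J$ consist of the first $J$ columns of $\Psi$ and the first $J$ rows of $\widehat B$. Substituting the projected loadings into (3) gives
$$\bar\beta=Z^\top\bar y-\widehat A(I+\widehat B_J^\top\widehat B_J)^{-1}\widehat B_J^\top\Psi_J^\top\bar y.$$
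Here $J$ and the orthonormal $r\times K$ matrix $\widehat V$ may be arbitrary functions of $Y_c$. This covers projected principal components of the centered data with a data-driven sieve dimension.

**Theorem 3.** *Under Conditions 1–3, if $T>K$ and $\tau\to\infty$, every such estimator satisfies $\mathcal R(\bar\beta)\gtrsim\tau^{1/(\kappa+1)}$.*

**Remark 2.** The estimator $\bar\beta$ is given the true variances of the factor and noise averages. We compare with this version because the variance estimator printed in [20, Section 2.2.2] equals $T^{-2}\sum_{t,s}(f_t-\bar f)(f_s-\bar f)^\top$, which is identically zero.

## 4. Inference based on filtered GLS

The filter $H_*$ depends on the smoothness class. To remove this dependence, define for any filter
$$\Pi_H=(1-r^{-1}\operatorname{tr}H^2)I+B^\top(2H-H^2)B,\qquad \varepsilon_H(B)=\max\{\varepsilon:\Pi_H\succeq\varepsilon(I+B^\top B)\}\in[0,1].$$
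Let $\varepsilon^\circ(B)$ be the supremum of $\varepsilon_H(B)$ over filters with nonincreasing entries. By Lemma 1, $\varepsilon^\circ(B)\ge\varepsilon_*$ for every choice of $(\Lambda,L)$ such that $G\in\mathcal G$.

Put $\delta=\{\ln(nT)/T\}^{1/3}$, and let $l_0$ be the least integer with $(1+\delta)^{-l_0}\le\sqrt{\delta/n}$. Let $\mathcal H_\delta$ consist of the nonincreasing filters that are constant on each block $\{j:(1+\delta)^k\le j<(1+\delta)^{k+1}\}$ and take values in $\{(1+\delta)^{-l}:l=0,\dots,l_0+3\}$. For a given contrast $c\neq0$, choose $\widehat H\in\mathcal H_\delta$ to minimize $\widehat s_H(c)$.

**Theorem 4.** *Assume Condition 1. There are $\delta_0>0$ and $C$, depending only on $(p,K,c_0,c_1)$, such that if $\delta\le\delta_0$, then for all $\beta$ and all $G\in\mathcal G_0$,*
$$\varepsilon^\circ(B)\,T\,\mathrm E\{c^\top(\widehat\beta_{\widehat H}-\beta)\}^2\le\{1+C(\delta+n^{-1/2})\}\,s_0^2(c)$$
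*and, with $\Phi$ the standard normal distribution function,*
$$\sup_x\bigg|\Pr\bigg\{\frac{\sqrt T\,c^\top(\widehat\beta_{\widehat H}-\beta)}{\widehat s_{\widehat H}(c)}\le x\bigg\}-\Phi(x)\bigg|\le C(\delta+n^{-1/2}).$$

When $n\to\infty$ and $\ln n=o(T)$, one procedure therefore attains the exact constant of Theorem 1 over all ellipsoids in the given ordered basis. Its Wald intervals have asymptotically correct coverage uniformly over $\mathcal G_0$, with no bound on roughness.

The procedure also has the oracle property under an orthogonality condition like that of [20]. Suppose that Conditions 2 and 3 hold and $\|A\|=o(\sqrt n)$. Then eventually $B^\top B\succeq(c_0n/2)I$. The filter that keeps the first $J\le r$ coordinates has $\varepsilon_H(B)\ge1-J/r-2L/(c_0\nu_{J+1})$, which tends to one if $J$ diverges slowly.

## 5. Discussions

When covariates enter both the mean and the loadings, consistent recovery of the factor structure does not imply uniform oracle efficiency. At the threshold $n\asymp T^\kappa$, the least favorable loading differs from a linear function of the regressors by order $n^{-1/2}$ in root mean square. This difference is spread over order $T$ basis functions. It is large enough to help the oracle, while each of its coefficients is comparable to its estimation error.

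Our results assume Gaussian, serially independent errors, a known noise variance and time-invariant regressors. The lower bound holds in every larger model that contains this one, including models with serial dependence or unequal noise variances. We have not proved matching upper bounds in those models, and their constants may differ. The exact constant for fixed $T$ also remains open. Finally, the family $\mathcal H_\delta$ is large. Proposition 1 below applies equally to a small grid of filters of the form (4).

## 6. Proofs of main theorems and technical results

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|X\|_{L^q}=(\mathrm E\|X\|^q)^{1/q}$. Constants $C$ depend only on $(p,K,c_0,c_1)$ and on a moment order when one is specified. Under Condition 3 they may also depend on $(\kappa,a,L)$.

### 6.1. Proof of the main results

#### 6.1.1. A least favorable submodel

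Put $\alpha=\sqrt{c_0n}$. For $b\in\mathbb R^m$ with $b_j=0$ for $j\le K$, let $G(b)$ be $\alpha$ times the first $K$ columns of $(Z,\Psi)$, with $\Psi b$ added to the first column. The corresponding matrices $G^\top G$, $B^\top B$ and $B^\top\Lambda B$ are diagonal. Since $\mathcal G$ is nonempty, $K\le p+m$, and the Courant–Fischer theorem gives $c_0\nu_{K-p}\le L$ when $K>p$. Hence $G(b)\in\mathcal G$ whenever
$$\sum_j\nu_jb_j^2\le nL,\qquad |b|^2\le(c_1-c_0)n.\tag{6}$$
For $c=(1,0,\dots,0)^\top$, formula (3) gives
$$s_0^2(c)=1+\frac{\alpha^2}{1+|b|^2}.\tag{7}$$
Any other contrast reduces to this one by rescaling and rotating the columns of $Z$.

#### 6.1.2. Proof of main theorems

**Proof of Theorem 1.** The upper bound follows from Lemma 1(ii) and Proposition 1 with $\mathcal H=\{H_*\}$.

For the lower bound, put $\delta=r^{-1/5}$ in this proof. By enlarging $C$, we may assume that $\delta$ is small. Since $\mathcal R^*\ge1$, we may also assume $\varepsilon_*\le1-\delta^2$. Let $h_j$, $\phi_j$ and $\lambda$ be as in Lemma 1. Then $1-h_j\ge\delta$ and $\sum_jh_j\le\sqrt{mr}$, so
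$$\phi_j\le\frac{h_j}{\delta r}\le\delta^4,\qquad \lambda\le\delta n.\tag{8}$$

*Step 1: the prior.* Let $\mathcal N=\{j>K:\phi_j>0,\ \nu_j\le nL/\delta\}$. By (8) and Lemma 1(iii),
$$\sum_{j\notin\mathcal N}\phi_j\le K\delta^4+\delta.\tag{9}$$
Set $b_j=0$ outside $\mathcal N$. In the rest of this proof, sums run over $\mathcal N$. Define
$$C_1=\frac1{c_1-c_0},\qquad \omega_j=\frac{\nu_j}{nL}+\frac{C_1}{n},\qquad \Omega(b)=\sum_j\omega_jb_j^2,\qquad \phi_j'=\frac{1-2\delta}{1+C_1\delta}\,\phi_j.$$
Then $\omega_j\le C/\delta$, and $\Omega(b)\le1$ implies (6). Under the Gaussian density $\pi_0=\bigotimes_jN(0,\phi_j')$, we have $\mathrm E\Omega\le1-2\delta$ and $\operatorname{Var}\Omega\le2\max_j\omega_j\phi_j'\le C\delta^3$. Chebyshev's inequality gives $\pi_0(\Omega>1-\delta)\le C\delta$.

Choose a smooth $\chi$ with values in $[0,1]$, equal to one on $[0,1-\delta]$ and zero on $[1,\infty)$, with $|\chi'|\le2/\delta$. Our prior is $\pi\propto\chi(\Omega)^2\pi_0$. It is supported on (6), and its normalizing constant is at least $1-C\delta$. Its score is
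$$\ell_j=\partial_{b_j}\ln\pi=-b_j/\phi_j'+4\omega_jb_j\,\chi'(\Omega)/\chi(\Omega).$$

*Step 2: the average oracle variance.* Let $X=\mathrm E_{\pi_0}(1+|b|^2)^{-1}$. Gaussian integration by parts gives
$$1-X=\sum_j\phi_j'\,\mathrm E_{\pi_0}\Big\{\frac1{1+|b|^2}-\frac{2b_j^2}{(1+|b|^2)^2}\Big\}\ge\Big(\sum_j\phi'_j-2\delta^4\Big)X.$$
By (9), $X\le(1+C\delta)/(1+\lambda)$. Using $\pi\le(1+C\delta)\pi_0$, (7) and (8), we obtain
$$\mathrm E_\pi s_0^2(c)\le\{1+C(\delta+n^{-1})\}\frac{\alpha^2}{1+\lambda}.\tag{10}$$

*Step 3: an information inequality.* Take $\beta=(\theta/\sqrt T,0,\dots,0)^\top$ with $\theta\sim N(0,M_0)$, independently of $b$. Reveal the first column $f$ of $F$ to the statistician, and let $\xi$ be $\sqrt T$ times the average of the first factor. Up to an independent randomization, the observations are $f$ and
$$x=\theta+\alpha\xi+\eta,\qquad w=b\xi+e,\qquad W=bf^\top+E.$$
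Here $\xi,\eta,e,f,E$ have independent standard normal entries, and the rows of $w$ and $W$ are indexed by $\mathcal N$.

Let $\mathcal P$ be the joint density of $(\theta,\xi,b,f,x,w,W)$, and put $h_j'=r\phi_j'/(1+r\phi_j')\le h_j$. Regarding $e_j=w_j-b_j\xi$ as a function of these variables, define for $u\in\mathbb R$
$$\mathcal S=\frac1{\mathcal P}\Big[\partial_\theta\mathcal P-u\Big\{\partial_\xi\mathcal P+\sum_j\frac{h_j'}r\,\partial_{b_j}(e_j\mathcal P)\Big\}\Big].$$
For any estimator $\widehat\theta$ of finite Bayes risk, integration by parts gives $\mathrm E\{(\widehat\theta-\theta)\mathcal S\}=1$. Direct differentiation gives $\mathcal S=(1-u\alpha)\eta-\theta/M_0-u\mathcal S_0$, where
$$\mathcal S_0=-\xi+\sum_je_j\Big\{b_j+\frac{h_j'}r\ell_j+\frac{h_j'}r(Ef)_j\Big\}+\xi\sum_j\frac{h_j'}r(e_j^2-1).$$
The variables $\eta$, $\theta$ and $\mathcal S_0$ are independent. Put $\mathcal J=\mathrm E\mathcal S_0^2$ and $u=\alpha/(\alpha^2+\mathcal J)$. Then $\mathrm E\mathcal S^2=\mathcal J/(\alpha^2+\mathcal J)+1/M_0$. Applying the Cauchy–Schwarz inequality and letting $M_0\to\infty$ gives
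$$\mathcal R^*\,\mathrm E_\pi s_0^2(c)\ge1+\alpha^2/\mathcal J.\tag{11}$$

*Step 4: the size of $\mathcal J$.* The three terms of $\mathcal S_0$ are orthogonal, so
$$\mathcal J=1+\sum_j\mathrm E_\pi\Big(b_j+\frac{h_j'}r\ell_j\Big)^2+\frac{r+2}{r^2}\sum_jh_j'^2.$$
We have $b_j+h_j'\ell_j/r=h_j'b_j\{1+4\omega_j\chi'/(r\chi)\}$ and $\omega_j|\chi'|/r\le C\delta^3$. The factor $\chi^2$ in $\pi$ cancels the denominator, so the $j$th expectation is at most $(1+C\delta)h_j'^2\phi_j'$. Also $h_j'^2(\phi_j'+1/r)=h_j'\phi_j'\le h_j\phi_j$. Lemma 1(iii) therefore gives
$$\mathcal J\le(1+C\delta)\,\varepsilon_*(1+\lambda).$$
Combining this with (10) and (11) proves the lower bound. □

**Proof of Theorem 2.** We use $x/2\le1-\sqrt{1-x}\le x$ for $x\in[0,1]$.

(i) Let $J$ attain $\rho$, and take $\mu=1/\nu_{J+1}$ and $\varepsilon=1/(1+\rho)$. Then $\Gamma(\varepsilon,\mu)\le\varepsilon(1+nL/\nu_{J+1})+\varepsilon^2J/r\le1$, so $\varepsilon_*\ge1/(1+\rho)$. Conversely, for $J=\#\{j:\mu_*\nu_j\le1/2\}$,
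$$1-\varepsilon_*\ge\frac{\varepsilon_*nL}{2\nu_{J+1}}+\frac{J\varepsilon_*^2}{16r}.\tag{12}$$
Hence $\rho\le6\sqrt{1-\varepsilon_*}/\varepsilon_*$, and both claims follow.

(ii) Here $\mu_*=0$ and $1-\varepsilon_*=\gamma(1-\sqrt{1-\varepsilon_*})^2$. Thus $\sqrt{1-\varepsilon_*}=\sqrt\gamma/(1+\sqrt\gamma)$.

(iii) The right side of the first equation in (5) decreases continuously from infinity to zero, so $\varepsilon_\kappa=\varepsilon_\kappa(\tau)$ is well defined. By passing to subsequences, assume that $\tau\to0$ or that $\tau$ is bounded away from zero. In the first case, take $J=\lceil Mn^{1/\kappa}\rceil$ in (i) with $M$ arbitrarily large. This shows $\rho\to0$, so both $\varepsilon_*$ and $\varepsilon_\kappa$ tend to one.

In the second case $r=O(n^{1/\kappa})$. Write $\mu=(aJ)^{-\kappa}$ with $J\in(0,\infty]$, and call $J$ *regular* if $J\to\infty$ and $J=O(n^{1/\kappa})$. For regular $J$, Riemann summation gives $\Gamma/\Gamma_\infty\to1$, where
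$$\Gamma_\infty(\varepsilon,J)=\varepsilon\{1+\tau(r/J)^\kappa\}+(J/r)\,\mathcal I_\kappa(\varepsilon).$$
The convergence is uniform in $\varepsilon\in(0,1]$, because the functions $x\mapsto(1-\sqrt{1-\varepsilon x})^2/\varepsilon^2$ are equicontinuous on $[0,1]$ and lie between $x^2/4$ and $x^2$. Moreover,
$$\min_J\Gamma_\infty(\varepsilon,J)=\varepsilon+(1+1/\kappa)\{\kappa\varepsilon\tau\,\mathcal I_\kappa(\varepsilon)^\kappa\}^{1/(\kappa+1)},$$
which equals one exactly at $\varepsilon_\kappa\asymp\tau^{-1/(2\kappa+1)}$. The minimizer there has order $r/\varepsilon_\kappa^2\asymp(n^2r)^{1/(2\kappa+1)}$ and is regular. Since $\Gamma/\varepsilon$ is nondecreasing in $\varepsilon$, it follows that $\varepsilon_*\ge\{1-o(1)\}\varepsilon_\kappa$.

The value $J_*$ corresponding to $\mu_*$ is also regular. Indeed, $\varepsilon_*\mu_*nL\le1$ forces $J_*\to\infty$. By (12), at most $16r/\varepsilon_*^2=O(n^{1/\kappa})$ indices satisfy $\mu_*\nu_j\le1/2$, which forces $J_*=O(n^{1/\kappa})$. Thus $\Gamma_\infty(\varepsilon_*,J_*)\to1$. Monotonicity of $\Gamma_\infty/\varepsilon$ gives $\varepsilon_*\le\{1+o(1)\}\varepsilon_\kappa$. □

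**Proof of Theorem 3.** Put $\lambda_0=\tau^{1/(\kappa+1)}$ and $j_0=\lceil r\lambda_0\rceil$. Then $j_0\asymp(nr)^{1/(\kappa+1)}$ is regular and $j_0/r\to\infty$. Let $b$ have the single nonzero entry $b_{j_0}=\sqrt{\lambda_0}/8$. Since $\nu_{j_0}|b|^2\sim nL/64$ and $\lambda_0=o(n)$, (6) holds eventually.

Under $G(b)$ and given $Y_c$, the variance of $\sqrt T(\bar\beta_1-\beta_1)$ is at least the square of its coefficient on $\xi$. This coefficient is
$$\alpha-b_{1:J}^\top\widehat B_J(I+\widehat B_J^\top\widehat B_J)^{-1}\widehat A^\top c,\qquad c=(1,0,\dots,0)^\top.\tag{13}$$
If $J<j_0$, it equals $\alpha$.

For $J\ge j_0$, note that rows $K<j<j_0$ of $\Psi^\top Y_c$ form a standard Gaussian matrix. An $N\times r$ such matrix has least singular value at least $\sqrt N-\sqrt r-x$ with probability at least $1-2e^{-x^2/2}$ [18, Corollary 5.35]. With probability tending to one, the least singular value of $\widehat B_J$ is therefore at least $\sqrt{\lambda_0}/2$, simultaneously for all $\widehat V$ and all $J\ge j_0$. By Markov's inequality, $|\widehat A^\top c|\le|Y_c^\top Zc|/\sqrt r\le2\alpha$ with probability at least $1/2$. On both events, (13) is at least $\alpha/2$.

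Hence $T\,\mathrm E(\bar\beta_1-\beta_1)^2\ge\alpha^2/10$ eventually, while (7) is at most $C\alpha^2/\lambda_0$. □

**Proof of Theorem 4.** The numbers of blocks and of levels are both at most $C\delta^{-1}\ln(nT)$. Counting monotone assignments of levels to blocks gives $\ln(2|\mathcal H_\delta|)\le C\delta^2T\le r$ for small $\delta_0$. By Proposition 1, it suffices to find, for each nonincreasing filter $H$, some $H'\in\mathcal H_\delta$ with $\Pi_{H'}\succeq u\Pi_H$, where $u=(1+\delta)^{-3}$.

Let $j^-$ be the first index in the block of $j$. Since $j<(1+\delta)j^-$, we have $\#\{j:h_{j^-}>x\}\le(1+\delta)\#\{j:h_j>x\}$ for every $x\ge0$. Thus $\sum_jh_{j^-}^2\le(1+\delta)\sum_jh_j^2$. Round $h_{j^-}$ up to the nearest value $h_j^+$ in $\{(1+\delta)^{-l}:0\le l\le l_0\}$. Then
$$h_j\le h_j^+\le1,\qquad \sum_j(h_j^+)^2\le u^{-1}\sum_jh_j^2+\delta.$$
For $h_j'=uh_j^+$, it follows that $2h_j'-h_j'^2\ge u(2h_j-h_j^2)$ and
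$$1-r^{-1}\operatorname{tr}H'^2\ge1-u^2\delta-ur^{-1}\operatorname{tr}H^2\ge u(1-r^{-1}\operatorname{tr}H^2)\ge0.$$
So $H'\in\mathcal H_\delta$ and $\Pi_{H'}\succeq u\Pi_H$. □

### 6.2. Technical results

We first establish the saddle point property of (4).

**Lemma 1.**

*(i) The value $\varepsilon_*\in(0,1)$ exists and is unique, and $H_*$ is a nonincreasing filter.*

*(ii) For every $G\in\mathcal G$, $\varepsilon_{H_*}(B)\ge\varepsilon_*$.*

*(iii) Put $h_j=h_j(\varepsilon_*,\mu_*)$, $\phi_j=h_j/\{r(1-h_j)\}$ and $\lambda=\sum_{j\le m}\phi_j$. Then*
$$\sum_{j\le m}\nu_j\phi_j\le nL,\qquad 1+\sum_{j\le m}h_j\phi_j=\varepsilon_*(1+\lambda).$$

**Proof.** (i) The weights in (4) do not depend on $\mu$ once $\mu$ is large, so the minimum over $\mu$ may be taken on a fixed compact interval. The minimum is thus continuous and strictly increasing in $\varepsilon$. It is zero at $\varepsilon=0$ and exceeds one at $\varepsilon=1$. The equation $\Gamma=1$ gives $\operatorname{tr}H_*^2\le r$.

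(ii) We have $2h_j-h_j^2=\varepsilon_*(1-\mu_*\nu_j)_+$ and $1-r^{-1}\sum_jh_j^2=\varepsilon_*(1+\mu_*nL)$. Hence
$$\Pi_{H_*}\succeq\varepsilon_*\{I+B^\top B+\mu_*(nLI-B^\top\Lambda B)\}\succeq\varepsilon_*(I+B^\top B).$$

(iii) The function $\Gamma(\varepsilon_*,\cdot)$ is continuously differentiable, with derivative $\varepsilon_*(nL-\sum_j\nu_j\phi_j)$ at $\mu_*$. This derivative is nonnegative, and it vanishes if $\mu_*>0$. Since $h_j\phi_j=(2h_j-h_j^2)\phi_j-h_j^2/r$,
$$1+\sum_jh_j\phi_j=\varepsilon_*(1+\mu_*nL)+\varepsilon_*\sum_j(1-\mu_*\nu_j)\phi_j=\varepsilon_*(1+\lambda).\qquad\square$$

Next, fix $G\in\mathcal G_0$ and a finite family $\mathcal H$ of filters with $\ln(2|\mathcal H|)\le r$. Put $d_{\mathcal H}=\{\ln(2|\mathcal H|)/r\}^{1/2}+n^{-1/2}$. Write
$$\widehat A=AD+\Delta_A,\qquad \widehat B=BD+\Delta_B,$$
where $D=F^\top\widehat V/\sqrt r$, $\Delta_A=Z^\top U\widehat V/\sqrt r$ and $\Delta_B=\Psi^\top U\widehat V/\sqrt r$. Let $P_H$ project onto the column space of $(HB,H^2B)$, and put
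$$\Xi_{H,l}=\Delta_B^\top H^l\Delta_B-r^{-1}\operatorname{tr}(H^l)I,\qquad l\in\{1,2\}.$$
The first-stage errors are summarized by
$$\zeta=\max_{H\in\mathcal H}\max\big\{\|DD^\top-I\|,\ \|\Delta_A\|,\ \|P_H\Delta_B\|,\ \|\Xi_{H,1}\|,\ \|\Xi_{H,2}\|\big\}.$$
Finally, write $F=\sqrt r\,V_0S$ with $S=(F^\top F/r)^{1/2}$, and let $\vartheta=\min_O\|\widehat V-V_0O\|$, the minimum being over orthogonal $K\times K$ matrices.

**Lemma 2.** *For each $q\ge1$ and all $T\ge T_0(q,K)$,*
$$\|\vartheta\|_{L^q}\le Cn^{-1/2},\qquad \|\zeta\|_{L^q}\le Cd_{\mathcal H},\qquad \|D^{-1}1\{\vartheta\le1/2\}\|_{L^q}\le C.$$

**Proof.** If $0\preceq X\preceq I$ and $E$ is a standard Gaussian matrix with $k$ columns, then for $x>0$,
$$\Pr\Big[\|E^\top XE-\operatorname{tr}(X)I_k\|>C\big\{\sqrt{(k+x)\operatorname{tr}X^2}+k+x\big\}\Big]\le2e^{-x}.\tag{14}$$
This is the weighted chi-square inequality of [14, Lemma 1], applied on a $1/4$-net of the unit sphere with at most $9^k$ points. In particular, $\|S^2-I\|_{L^q}\le Cr^{-1/2}$. Also $\|S^{-1}\|^2\le r\operatorname{tr}\{(F^\top F)^{-1}\}$, which is a sum of $K$ variables distributed as $r/\chi^2_{r-K+1}$. So any fixed moment of $\|S^{-1}\|$ is bounded for large $T$.

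We have $Y_c^\top Y_c-nI=FG^\top GF^\top+R$, where
$$R=FG^\top U+U^\top GF^\top+U^\top U-nI,\qquad \|R\|_{L^{2q}}\le Cr\sqrt n$$
by (14). The matrix $FG^\top GF^\top$ has the same column space as $V_0$, and its smallest nonzero eigenvalue is at least $c_0nr/\|S^{-1}\|^2$. The Davis–Kahan theorem [19, Theorem 2] bounds $\vartheta$ by $2^{3/2}\sqrt K\|R\|$ divided by this eigenvalue. This proves the first claim.

Since $D=SV_0^\top\widehat V$, we have $\|DD^\top-I\|\le\|S^2-I\|+2\vartheta\|S\|^2$. When $\vartheta\le1/2$, we also have $\|D^{-1}\|\le2\|S^{-1}\|$, which proves the third claim.

For the remaining terms of $\zeta$, put $E=\Psi^\top U$ and $\Theta=r^{-1}\{E^\top H^lE-\operatorname{tr}(H^l)I_r\}$. Then
$$\|\Xi_{H,l}\|\le\|V_0^\top\Theta V_0\|+2\vartheta\|\Theta\|,\qquad \sqrt r\,\|P_H\Delta_B\|\le\|P_HEV_0\|+\vartheta\|P_HE\|.$$
Here $V_0$ is independent of $E$, $\operatorname{tr}H^{2l}\le r$, and $P_H$ has rank at most $2K$. Apply (14) with $k=K$ and $k=r$, and take a union bound over $\mathcal H$. In every fixed moment norm, the maxima of $\|V_0^\top\Theta V_0\|$ and $r^{-1/2}\|P_HEV_0\|$ are at most $Cd_{\mathcal H}$, and those of $\|\Theta\|$ and $r^{-1/2}\|P_HE\|$ are at most $C$. The term $\Delta_A$ is handled like $P_H\Delta_B$. Hölder's inequality completes the proof. □

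Given $Y_c$, the variable $\sqrt T\,c^\top(\widehat\beta_H-\beta)$ is centered Gaussian with variance
$$s_H^2=|c|^2+|A^\top c-B^\top H\widehat Bv|^2+|H\widehat Bv|^2,\qquad v=\widehat M^{-1}\widehat A^\top c.\tag{15}$$
The next lemma is deterministic. Its bounds are relative, which allows the eigenvalues of $B^\top B$ to range from zero to order $n$.

**Lemma 3.** *Let $H\in\mathcal H$ and $\varepsilon=\varepsilon_H(B)$. There is an absolute constant $\zeta_0>0$ such that the following hold.*

*(i) If $\zeta\le\zeta_0$, then $|s_H^2/\widehat s_H^{\,2}-1|\le C\zeta$ and $\varepsilon\widehat s_H^{\,2}\le(1+C\zeta)s_0^2$.*

*(ii) If $D$ is invertible and $k=\max(1,\zeta,\|D^{-1}\|)$, then $s_H^2\le Ck^7\widehat s_H^{\,2}$ and $\varepsilon\widehat s_H^{\,2}\le Ck^{10}s_0^2$.*

**Proof.** Put
$$B_1=BD,\quad Q_1=B_1^\top HB_1,\quad N=(1+r^{-1}\operatorname{tr}H^2)I+B_1^\top H^2B_1,\quad \bar s^2=|c|^2+v^\top Nv.$$
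Since $H^2\preceq H$, every $x$ satisfies
$$|x^\top(\widehat Q-Q_1)x|\le2\zeta|x|(x^\top Q_1x)^{1/2}+\zeta|x|^2.$$
Hence $\widehat Q\succeq(1-\zeta)Q_1-2\zeta I$ and $\widehat Q\succeq Q_1/2-3k^2I$. It follows that
$$\|\widehat Q_+-\widehat Q\|\le k_1,\qquad I+Q_1\preceq k_2\widehat M,\tag{16}$$
with $(k_1,k_2)=(2\zeta,(1-2\zeta)^{-1})$ in case (i) and $(k_1,k_2)=(3k^2,7k^2)$ in case (ii).

Using $\widehat Mv=\widehat A^\top c$, we obtain the identity
$$D^\top(A^\top c-B^\top H\widehat Bv)=v+(\widehat Q_+-\widehat Q)v+\Delta_B^\top HB_1v+\Xi_{H,1}v-\Delta_A^\top c.$$
Each of $|c|$, $|v|$ and $|HB_1v|$ is at most $\bar s$. This identity and the expansion of $|H\widehat Bv|^2$ therefore give
$$|D^\top(A^\top c-B^\top H\widehat Bv)-v|\le(k_1+3\zeta)\bar s,\qquad |\widehat s_H^{\,2}-\bar s^2|\le3\zeta\bar s^2.\tag{17}$$
Together with (15) and $\|DD^\top-I\|\le\zeta$, this proves the first claim of (i). In case (ii), (17) gives $s_H^2\le\widehat s_H^{\,2}+Ck^6\bar s^2$. Also $\bar s^2\le Ck\widehat s_H^{\,2}$, because $|HB_1v|\le|H\widehat Bv|+\sqrt{1+\zeta}\,|v|$. This proves the first claim of (ii).

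For the second claims, we may assume $\varepsilon>0$. Since $D^\top D\preceq(1+\zeta)I$,
$$2(I+Q_1)-N\succeq\frac{D^\top\Pi_HD}{1+\zeta}\succeq\frac{\varepsilon}{1+\zeta}D^\top(I+B^\top B)D=:\Pi_1.$$
By (16) and completion of the square,
$$\begin{aligned}v^\top Nv&\le2k_2\,v^\top\widehat A^\top c-v^\top\Pi_1v\le k_2^2\,c^\top\widehat A\,\Pi_1^{-1}\widehat A^\top c\\&\le\frac{k_2^2(1+\zeta)}{\varepsilon}\Big\{|(I+B^\top B)^{-1/2}A^\top c|+\zeta\|D^{-1}\||c|\Big\}^2.\end{aligned}$$
By (3) and $\varepsilon\le1$, the quantity $\varepsilon\bar s^2$ is at most $(1+C\zeta)s_0^2$ in case (i) and $Ck^9s_0^2$ in case (ii). The second inequality of (17) finishes the proof. □

**Proposition 1.** *Assume Condition 1, $G\in\mathcal G_0$, $T\ge T_0$ and $\ln(2|\mathcal H|)\le r$. Let $\widehat H$ minimize $\widehat s_H(c)$ over $\mathcal H$. Then, for every $H\in\mathcal H$,*
$$\varepsilon_H(B)\,T\,\mathrm E\{c^\top(\widehat\beta_{\widehat H}-\beta)\}^2\le(1+Cd_{\mathcal H})s_0^2(c).$$
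*Moreover, the Kolmogorov distance between the law of $\sqrt T\,c^\top(\widehat\beta_{\widehat H}-\beta)/\widehat s_{\widehat H}(c)$ and $N(0,1)$ is at most $Cd_{\mathcal H}$.*

**Proof.** Since $\widehat H$ is a function of $Y_c$, the left side of the inequality equals $\varepsilon_H(B)\,\mathrm Es_{\widehat H}^2$. We bound $X=\varepsilon_H(B)s_{\widehat H}^2/s_0^2$ on three events that cover the sample space, using $\widehat s_{\widehat H}\le\widehat s_H$ and Lemma 2 with $q=34$.

On $\{\zeta\le\zeta_0\}$, Lemma 3(i) gives $X\le1+C\zeta$. This event contributes at most $1+Cd_{\mathcal H}$ to $\mathrm EX$.

On $\{\zeta>\zeta_0,\ \vartheta\le1/2\}$, Lemma 3(ii) gives $X\le Ck^{17}\le Ck^{17}\zeta/\zeta_0$. By the Cauchy–Schwarz inequality, this event contributes at most $Cd_{\mathcal H}$.

On $\{\vartheta>1/2\}$, (15) and $\widehat M\succeq I$ give $X\le C(1+\|G\|+\|\widehat G\|)^6$. Since $\|\widehat G\|\le\|Y_c\|/\sqrt r$, this bound has $L^2$ norm at most $Cn^3$. Markov's inequality with the fourteenth moment gives $\Pr(\vartheta>1/2)\le Cn^{-7}$. This event therefore contributes at most $Cn^{-1/2}$.

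Finally, given $Y_c$, the studentized statistic is $N(0,s_{\widehat H}^2/\widehat s_{\widehat H}^{\,2})$. Its conditional Kolmogorov distance from $N(0,1)$ is at most $C\zeta$ when $\zeta\le\zeta_0$, and at most $1\le\zeta/\zeta_0$ otherwise. Taking expectations proves the last claim. □

## References

[1] S. Anatolyev, A. Mikusheva, Factor models with many assets: strong factors, weak factors, and the two-pass procedure, J. Econometrics 229 (2022) 103–126.

[2] T.B. Armstrong, M. Weidner, A. Zeleneev, Robust estimation and inference in panels with interactive fixed effects, arXiv:2210.06639.

[3] M. Avarucci, P. Zaffaroni, Robust nearly-efficient estimation of large panels with factor structures, arXiv:1902.11181.

[4] J. Bai, Panel data models with interactive fixed effects, Econometrica 77 (2009) 1229–1279.

[5] J. Bai, K. Li, Theory and methods of panel data models with interactive effects, Ann. Statist. 42 (2014) 142–170.

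[6] Y. Baraud, Non-asymptotic minimax rates of testing in signal detection, Bernoulli 8 (2002) 577–606.

[7] L. Cavalier, A.B. Tsybakov, Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation, Math. Methods Statist. 10 (2001) 247–282.

[8] G. Connor, O. Linton, Semiparametric estimation of a characteristic-based factor model of common stock returns, J. Empir. Financ. 14 (2007) 694–717.

[9] M.S. Ermakov, Minimax detection of a signal in a Gaussian white noise, Theory Probab. Appl. 35 (1991) 667–679.

[10] J. Fan, Y. Liao, W. Wang, Projected principal component analysis in factor models, Ann. Statist. 44 (2016) 219–254.

[11] W.A. Fuller, Measurement Error Models, Wiley, New York, 1987.

[12] R.D. Gill, B.Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, Bernoulli 1 (1995) 59–79.

[13] L. Goldberg, A. Papanicolaou, A. Shkolnik, The dispersion bias, arXiv:1711.05360.

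[14] B. Laurent, P. Massart, Adaptive estimation of a quadratic functional by model selection, Ann. Statist. 28 (2000) 1302–1338.

[15] A. Mikusheva, L. Sun, Inference with many weak instruments, Rev. Econom. Stud. 89 (2022) 2663–2686.

[16] M.S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, Probl. Inf. Transm. 16 (1980) 120–133.

[17] P. Speckman, Spline smoothing and optimal rates of convergence in nonparametric regression models, Ann. Statist. 13 (1985) 970–983.

[18] R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, in: Compressed Sensing, Cambridge University Press, 2012, pp. 210–268.

[19] Y. Yu, T. Wang, R.J. Samworth, A useful variant of the Davis–Kahan theorem for statisticians, Biometrika 102 (2015) 315–323.

[20] L. Zhang, W. Zhou, H. Wang, A semiparametric latent factor model for large scale temporal data with heteroscedasticity, J. Multivariate Anal. 186 (2021) 104786.

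[21] Y. Zhu, How well can we learn large factor models without assuming strong factors?, arXiv:1910.10382.
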